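# Active Representation Learning with Fewer Tasks than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In physical systems, setting up a new environment can cost far more than drawing another sample. Yet existing active representation learning algorithms visit at least $d$ source tasks, where $d$ is the dimension of the task space. We ask what can be done with $T<d$ tasks in total. The *price* of $T$ tasks is the factor by which the leading sample complexity exceeds that of the best design chosen with knowledge of the model. For fixed representation rank, we show that the worst price over all compact task spaces with nonempty interior is $\widetilde\Theta(\min\{d,(d/T)^2\})$. The unit ball has the smaller price $\Theta(d/T)$. No task space has price below $\Omega(d/T^2)$, and in rank one the nuclear-norm ball attains this up to logarithms. Thus about $\sqrt d$ tasks give the full benefit of active learning on some task spaces and almost none on others.

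## 1 Introduction

Multi-task pretraining learns a low-dimensional representation from source tasks, so that a target task can be fitted from few samples [4]. Choosing the sources actively can reduce its cost considerably [2, 3]. Motivated by robotics, Chen, Huang, Du, Jamieson and Shi [1] let the learner choose tasks from a continuous space of dimension $d$. Since reconfiguring a wind tunnel is expensive, they also aim to use few tasks.

That work leaves two aspects of this goal untouched. First, its task count omits the warm-up, which visits $d$ tasks and is regarded there as unavoidable. But an environment must be set up even if it is used only briefly. Second, its guarantees are for the unit ball, so they do not show how the shape of the task space affects the number of tasks needed.

We count every task and allow any shape. Is there a trade-off between tasks and samples that holds on every task space, and is the ball representative of it? With $T<d$ tasks, the learner never sees the task embedding on a subspace of dimension $d-T$, and that subspace may contain all the best tasks. We show that a universal trade-off nevertheless exists, and that it is quadratically worse than on the ball.

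### 1.1 Summary of contributions

- We reduce the problem, in both directions, to choosing a design from exact matrix–vector queries. (Section 3)
- For rank $k$ and $T\ge\widetilde\Omega(k)$, we give an algorithm with price $O(\min\{d,\ (d\log d/T)^2+kd/T\})$ on every compact task space with nonempty interior, convex or not. (Theorem 4.1)
- We construct convex task spaces on which every adaptive learner has price $\Omega(\min\{d/\log d,\ (d/T)^2\})$. The bounds match up to logarithms when $kT\le d$, and for all $T$ when $k$ is polylogarithmic. (Theorem 4.2)
- We determine the price of the ball and, in rank one and up to logarithms, the smallest price of any task space. (Theorem 4.3)

## 2 Preliminary

**Task space.** The source task space is a known compact set $\mathcal W\subset\mathbb R^d$, $d\ge2$, with nonempty interior. Let $K=\operatorname{conv}(\mathcal W\cup-\mathcal W)$. We write $\|\cdot\|_K$ for the norm with unit ball $K$, and $h(b)=\max_{w\in K}\langle b,w\rangle$ for its dual norm.

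**Data generation.** We use the bilinear model of [1]. A sample from task $w$ is
$$y=x^\top Mw+\xi,\qquad x\sim N(0,I_{d_X}),\quad \xi\sim N(0,\sigma^2).$$
The matrix $M=B_XB_W$ is unknown and has rank $k$. We assume that $k$ and $\sigma>0$ are known and that $d_X\ge4k$. The regression vectors of the target environments are the columns of an unknown matrix $\Theta\neq0$, and lie in the column space of $M$. An *instance* is any such pair $(M,\Theta)$.

**Data collection protocol.** The learner draws $N$ source samples, choosing their tasks adaptively. It also receives $\lceil N^{2/3}\rceil$ samples from each target environment, the scaling used in [1]. It returns a rank-$k$ orthogonal projector $\hat P$.

**Other notations.** The letters $c,C$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. A *design* $q$ is a finitely supported probability measure, and $H_q=\mathbb E_q ww^\top$.

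### 2.1 Goals

**Excess risk.** The loss is $\mathrm{ER}=\|(I-\hat P)\Theta\|_F^2$. This is the excess risk of the best heads on the learned representation, summed over the targets. As in [1], the benchmark is the optimal design value
$$V(q;M,\Theta)=\operatorname{Tr}\big(\Theta^\top(MH_qM^\top)^+\Theta\big),\qquad V^*(M,\Theta)=\inf_{q\text{ on }\mathcal W}V(q;M,\Theta).$$
We set $V=\infty$ if a column of $\Theta$ is outside the range of $MH_qM^\top$. Then $V$ is decreasing in $MH_qM^\top$ for the semidefinite order. It is unchanged if $M$ and $\Theta$ are multiplied on the left by a map that is injective on the column space of $M$.

**The number of tasks.**

**Definition 2.1.** The *price* $\rho_k(\mathcal W,T)$ is the infimum of those $\rho$ for which some learner uses at most $T$ distinct source tasks and satisfies, on every instance,
$$\liminf_{N\to\infty}\ \mathbb P\Big(\mathrm{ER}\le\rho\,\frac{\sigma^2d_XV^*(M,\Theta)}{N}\Big)\ge\frac23 .$$

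So for small $\varepsilon$, excess risk $\varepsilon^2$ costs $\rho\,\sigma^2d_XV^*\varepsilon^{-2}$ samples. All our bounds on the price are uniform in $\sigma$, $d_X$ and the number of targets. The price is invariant under invertible linear maps of $\mathcal W$.

## 3 A general framework

As $N$ grows, a vanishing share of the samples suffices to learn any one task accurately. This suggests the following noiseless problem.

An algorithm knows $\mathcal W$ and a matrix $Z$ with $k$ rows. A rank-$k$ matrix $B\in\mathbb R^{k\times d}$ is hidden, and a *query* $w\in\mathbb R^d$ returns $Bw$. A *$(T,\rho)$-selector* makes at most $T$ queries and returns a design $q$ supported on queried points of $\mathcal W$. For every $B$ and $Z$, it must achieve $V(q;B,Z)\le\rho V^*(B,Z)$ with probability at least $0.9$.

**Lemma 3.1 (From selectors to learners).** If a $(T,\rho)$-selector exists, then $\rho_k(\mathcal W,2T+k+1)\le C\rho$.

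**Lemma 3.2 (From query lower bounds to sample lower bounds).** Let $B$ be a random rank-$k$ matrix with first row $b$, and let $\lambda,\gamma>0$. Suppose that for every deterministic algorithm with at most $T$ queries, with probability at least $0.9$,
$$V^*(B,e_1)\le\lambda^{-2}\quad\text{and}\quad|\langle b,w\rangle|\le\gamma\ \text{ for every queried }w\in\mathcal W. \tag{1}$$
Then $\rho_k(\mathcal W,T)\ge c\lambda^2/\gamma^2$.

We also need to shrink a design without visiting all its atoms. The next lemma implements leverage-score sampling [13] through queries. Let $J_0=\lceil Ck\log(2k)\rceil$.

**Lemma 3.3 (Sparsify).** Given a design $q$ with $n$ atoms, one can select and query at most $J_0$ of them, using $O(J_0\log^2(2n))$ queries in total. With probability at least $0.98$, the selected atoms support a design $q'$ with $BH_{q'}B^\top\succeq\frac1{200}BH_qB^\top$.

The three lemmas are proved in Appendix A.

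## 4 A theoretical analysis for general task spaces

### 4.1 Geometry of the task space

We use two classical facts.

The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [9] says that, after an invertible linear change of coordinates,
$$\mathbb E\,h(g)=1,\qquad \mathbb E\|g\|_K\le\Lambda:=Cd\log d. \tag{2}$$

The Kiefer–Wolfowitz theorem [10] gives a design $\pi$ on $\mathcal W$, with at most $d(d+1)/2$ atoms, such that $H=H_\pi$ satisfies $ww^\top\preceq dH$ for all $w\in K$. Hence
$$b^\top Hb\le h(b)^2\le d\,b^\top Hb\qquad\text{for all }b. \tag{3}$$

### 4.2 Algorithm

The idea is clearest for $k=1$, where we seek $w\in K$ with $\langle b,w\rangle$ large. We first observe $b$ on a random subspace. If that subspace contains a good task, we are done. Otherwise the observations are explained by a vector of small $h$-norm, and subtracting it from $b$ leaves a residual of small *Euclidean* norm. A second batch of random queries then estimates the residual well enough to locate a good task outside the subspace. The two steps lose the two factors in (2).

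Write $b_u=B^\top u$ for $u\in\mathbb R^k$, and work in the coordinates of (2).

**Algorithm 1 (Task selection on a general task space).** The input is an integer $s$ with $64k\le s\le d$. Set $S=I+kdH$ and $\alpha=C_0(\Lambda/s+\sqrt{kd/s})$, where $C_0$ is a large constant.

*Stage 1: Explore a random section.*

1. Run Sparsify on $\pi$, and query the rows of a standard Gaussian $s\times d$ matrix $G$. Let $F$ be the span of all queries so far.
2. Let $p(u)=\max_{w\in K\cap F}\langle u,Bw\rangle$. Choose a $\frac12$-net $\mathcal N$ of $\{p=1\}$ in the norm $p$, with at most $5^k$ points.
3. For each $u\in\mathcal N$, choose $c_u$ with $h(c_u)=1$ and $b_u-c_u\perp F$. It exists by the Hahn–Banach theorem and can be found from $B|_F$.

*Stage 2: Estimate the residuals.*

4. Query the rows of $G'S^{1/2}$, where $G'$ is an independent copy of $G$. For $u\in\mathcal N$ set
$$\tilde b_u=c_u+\tfrac1sS^{-1/2}G'^\top G'S^{1/2}(b_u-c_u).$$

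*Stage 3: Select target-aware tasks.*

5. Let $\hat L$ be the set of $z\in\mathbb R^k$ that have a *witness* $w\in K$, meaning that $|\langle\tilde b_u,w\rangle-\langle u,z\rangle|\le\alpha$ for all $u\in\mathcal N$. Among designs on $\hat L$ with at most $J_0$ atoms, choose $\mu$ minimizing $V(\mu;I,Z)$ within a factor $2$.
6. For each atom $z$ of $\mu$, query a witness $w$ and find $w'\in4\alpha(K\cap F)$ with $B(w+w')=z$. Write $(w+w')/(1+4\alpha)$ as a convex combination of at most $d+1$ points of $\pm\mathcal W$. Dropping the signs gives a design $q_z$ on $\mathcal W$.
7. Run Sparsify on $\sum_z\mu(z)q_z$. Return a design on the selected atoms that minimizes $V(\cdot;B,Z)$ within a factor $2$.

If a step is infeasible, the algorithm returns any queried point of $\mathcal W$.

Step 4 is a correction of the kind used in the debiased Lasso [12]. The matrix $S$ combines a Gaussian-width ellipsoid with the Kiefer–Wolfowitz ellipsoid, as the fixed designs of [6] do.

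### 4.3 Results

Throughout, $k\le T\le d$.

**Theorem 4.1 (Every task space).** If $T\ge Ck\log(2k)\log^2d$, then every $\mathcal W$ satisfies
$$\rho_k(\mathcal W,T)\le C\min\Big\{d,\ \Big(\frac{d\log d}{T}\Big)^2+\frac{kd}{T}\Big\}.$$

**Theorem 4.2 (The hardest task spaces).** For all $k,T,d$ there is a symmetric convex polytope $\mathcal W$ with
$$\rho_k(\mathcal W,T)\ge c\min\Big\{\frac d{\log d},\ \Big(\frac dT\Big)^2\Big\}.$$

**Theorem 4.3 (The ball and the easiest task spaces).**

(a) For the unit ball and $T\ge Ck$, we have $cd/T\le\rho_k(\mathcal W,T)\le Cd/T$.

(b) Every $\mathcal W$ satisfies $\rho_k(\mathcal W,T)\ge c(1+d/T^2)$.

(c) For the nuclear-norm ball of $\sqrt d\times\sqrt d$ matrices and $T\ge C$, we have $\rho_1(\mathcal W,T)\le C(1+d\log^2T/T^2)$.

For $k=1$, ignoring logarithms, the results are as follows.

| Task space | Price | Price at $T=\sqrt d$ |
|---|---|---|
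| Easiest | $\max\{1,d/T^2\}$ | $1$ |
| Unit ball | $d/T$ | $\sqrt d$ |
| Hardest | $\min\{d,(d/T)^2\}$ | $d$ |

**Comparison with passive learning.** The fixed design $\pi$ has $V\le dV^*$ on every instance. No fixed design $q$ has a better guarantee for $k=1$. Indeed, $H_q$ must be invertible, some $w\in\mathcal W$ has $w^\top H_q^{-1}w\ge d$, and $b=H_q^{-1}w$ gives ratio at least $d$. On the polytopes of Theorem 4.2, an active learner with $\sqrt d$ tasks therefore improves on the passive guarantee by at most a logarithmic factor. By Theorem 4.1, $d^{1/2+\delta}$ tasks give a polynomial improvement on every task space, for fixed $k$ and $\delta>0$.

**Comparison with previous active learning.** The algorithms of [2, 3] sample every candidate task, and that of [1] samples a basis of the task space. Source screening [5] retains a subset of the sources, but uses information about all of them to choose it. To our knowledge, the results above are the first guarantees relative to the optimal design for $T<d$.

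**Comparison with sketching.** For $k=1$, a selector finds an approximate norming functional for $b$ from linear measurements. For estimating the *value* of a permutation- and sign-invariant norm, Błasiok et al. [7] show that approximation factor $D$ saves a factor $D^2$ in space. Constant-size sketches of general norms are characterized in [8]. For finding a norming functional of an arbitrary norm, our proofs show that $\widetilde\Theta(d/D)$ measurements are necessary and sufficient in the worst case, for $C\log d\le D\le c\sqrt{d/\log d}$.

**Long-term tasks.** In Theorem 4.1, only $O(k\log(2k))$ tasks are sampled heavily. The sample size at every other task may tend to infinity arbitrarily slowly.

## A Analysis for the general framework

We freely use Gaussian concentration, $\chi^2$ tail bounds, and the standard bounds on singular values of Gaussian matrices [15].

### A.1 Proof of Lemma 3.1

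Fix an instance. All limits are taken as $N\to\infty$. Let $\mathcal W$ contain the closed ball with center $w_0$ and radius $r_0$.

**Setup.** Draw a standard Gaussian $k\times d_X$ matrix $\Phi$, and put $B=\Phi M$ and $Z=\Phi\Theta$. Almost surely $\Phi$ is injective on the column space of $M$, so $V(\cdot;B,Z)=V(\cdot;M,\Theta)$. Let $q_0$ be uniform on $k$ independent uniform points of the ball. Almost surely $BH_{q_0}B^\top\succeq2\beta I$ for some $\beta>0$.

Condition on $\Phi$ and $q_0$. Least squares on the target data gives an estimate $\tilde Z\to Z$ in probability.

**Simulating queries.** By Gram–Schmidt and linearity, it suffices to answer at most $T$ adaptively chosen orthonormal queries. Fix $n_0\to\infty$ with $n_0=o(N)$, and let $\eta^2=n_0^{-1/2}$.

To answer $f$, run least squares on $n_0$ fresh samples from each of $w_0+r_0f$ and $w_0$. Apply $\Phi/r_0$ to the difference of the estimates. Given the inputs, the result is $N(Bf,\Omega)$, where $\Omega$ is known and $\|\Omega\|_{\rm op}=O_P(1/n_0)$. With probability tending to one, $\Omega\preceq\eta^2I$, and we add independent $N(0,\eta^2I-\Omega)$ noise.

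Independent $N(Bf,\eta^2I)$ answers to adaptive orthonormal queries have the law of *exact* answers from $\tilde B=B+\eta\Gamma$, where $\Gamma$ is a standard Gaussian matrix. Up to $o(1)$ in total variation, we are therefore running the selector on $(\tilde B,\tilde Z)$. In that run, its output satisfies $V(q;\tilde B,\tilde Z)\le\rho V^*(\tilde B,\tilde Z)$ with probability at least $0.9$.

**Removing the perturbation.** For any design $q$ on $\mathcal W$, let $\bar q=(q+q_0)/2$. With probability tending to one, $\|\tilde B-B\|_{\rm op}^2\max_{\mathcal W}|w|^2\le\beta$ and $\tilde BH_{q_0}\tilde B^\top\succeq\beta I$. Then, for all $q$,
$$\tilde BH_q\tilde B^\top\preceq2BH_qB^\top+2\beta I\preceq4BH_{\bar q}B^\top .$$
By the triangle inequality,
$$\sqrt{V(\bar q;B,Z)}\le2\sqrt{V(q;\tilde B,\tilde Z)}+\sqrt{2/\beta}\,\|Z-\tilde Z\|_F .$$
The same bound holds with the two pairs exchanged, so $\sqrt{V^*(\tilde B,\tilde Z)}\le2\sqrt{V^*(B,Z)}+o_P(1)$. Since $V^*>0$, the selector's output satisfies $V(\bar q;M,\Theta)\le17\rho V^*(M,\Theta)$ with probability at least $0.9-o(1)$.

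**Estimating the representation.** At each atom $w_j$ of $\bar q$, draw $n_j=\lceil N\bar q(w_j)/2\rceil+n_0$ fresh samples, and let $\hat m_j$ be the least-squares estimate. Altogether we use at most $2T+k+1$ tasks, and at most $N$ samples when $N$ is large.

Let $A$ have columns $\sqrt{n_j}Mw_j$, and let $\hat A=A+\Xi$ have columns $\sqrt{n_j}\hat m_j$. Return the projector $\hat P$ onto the top $k$ left singular vectors of $\hat A$.

Put $Y=A^\top(AA^\top)^+\Theta$. Then $AY=\Theta$ and $\|Y\|_F^2\le2V(\bar q;M,\Theta)/N$. Since $\|(I-\hat P)\hat A\|_{\rm op}\le\|\Xi\|_{\rm op}$ and $A=\hat A-\Xi$, we have $\|(I-\hat P)\hat AA^\top\|_{\rm op}\le2\|\Xi\|_{\rm op}^2$. Writing $\Theta=\hat AY-\Xi Y$ gives
$$\|(I-\hat P)\Theta\|_F\le\|\Xi Y\|_F+\frac{2\|\Xi\|_{\rm op}^2}{\sigma_k(A)}\|Y\|_F .$$

The columns of $\Xi$ are independent and centered. Their expected squared norms are $\sigma^2d_Xn_j/(n_j-d_X-1)\le2\sigma^2d_X$. Thus $\|\Xi\|_{\rm op}=O_P(1)$, and $\|\Xi Y\|_F^2\le20\sigma^2d_X\|Y\|_F^2$ with probability at least $0.9$. Also $\sigma_k(A)\to\infty$, because $\bar q\ge q_0/2$. Hence $\mathrm{ER}\le C\rho\sigma^2d_XV^*/N$ with probability at least $0.8-o(1)$. ∎

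### A.2 Proof of Lemma 3.2

Let $A$ be an independent standard Gaussian $(d_X-k)\times k$ matrix with first column $a$. Take $M=\binom IA B$. Let the first target be $\theta=\binom{e_1}{a}$, and let any others be zero. Then $V^*(M,\Theta)=V^*(B,e_1)$.

Fix $A$, all inputs, all noises and the learner's random seed. A learner with $T$ tasks is then a deterministic algorithm making $T$ queries to $B$. So (1) holds for its tasks with probability at least $0.9$.

Now condition instead on $B$, the other columns of $A$, the seed and all observed data. Let $x'$ denote the last $d_X-k$ coordinates of $x$. The task choices are functions of the past, so the posterior of $a$ is Gaussian with precision
$$I+\sigma^{-2}\sum_{\rm source}\langle b,w_i\rangle^2x_i'x_i'^\top+\sigma^{-2}\sum_{\text{first target}}x_i'x_i'^\top .$$
On (1), outside an event of probability $o(1)$, this is at most $2\gamma^2N\sigma^{-2}I$.

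The subspace $(\{0\}^k\times\mathbb R^{d_X-k})\cap\ker\hat P$ has dimension at least $d_X-2k\ge d_X/2$. The loss is at least the squared projection of $\theta$ onto it. That projection is conditionally Gaussian, with variance at least $\sigma^2/(2\gamma^2N)$ in every direction.

A Gaussian measure of a ball is largest when the ball is centered at the mean. So for a small constant $c$, the event $\mathrm{ER}\le c\sigma^2d_X/(\gamma^2N)$ has conditional probability at most $0.1$.

If $\rho\le c\lambda^2/\gamma^2$, the success probability in Definition 2.1, averaged over instances, is therefore at most $0.2+o(1)$. By Fatou's lemma, its limit inferior cannot be at least $2/3$ on every instance. ∎

### A.3 Proof of Lemma 3.3

Let $q$ have atoms $w_j$ with weights $q_j$. Put $a_j=\sqrt{q_j}Bw_j$ and $\Sigma=\sum_ja_ja_j^\top$. We may assume $\Sigma\ne0$, and we work on its range.

For an index set $I$, querying $\sum_{j\in I}g_j\sqrt{q_j}w_j$ returns a sample from $N(0,\sum_{j\in I}a_ja_j^\top)$. From $Ck$ such samples on the full index set, form the sample covariance $\hat\Sigma$. It satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $0.995$. Condition on such a $\hat\Sigma$.

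Set $\tau_j=a_j^\top\hat\Sigma^{-1}a_j$ and $\tau(I)=\sum_{j\in I}\tau_j$. Then $\sum_j\tau_j\le2k$ and $a_j^\top\Sigma^{-1}a_j\le2\tau_j$.

Place the indices, padded with zero vectors, at the leaves of a binary tree of depth $\ell=\lceil\log_2(2n)\rceil$. For a node $I$, let $X_I$ be the average of $y^\top\hat\Sigma^{-1}y$ over $2\ell$ fresh samples $y$ from $I$. Then $\mathbb EX_I=\tau(I)$ and $\mathbb EX_I^2\le(1+1/\ell)\tau(I)^2$.

Walk down from the root. Between children $I$ and $I'$, choose $I$ with probability $X_I/(X_I+X_{I'})$. Nodes with $\tau(I)=0$ are never entered. For the others, Cauchy–Schwarz gives
$$\mathbb E\frac{X_I}{X_I+X_{I'}}\ge\frac{(\mathbb EX_I)^2}{\mathbb E[X_I(X_I+X_{I'})]}\ge\frac1{1+1/\ell}\cdot\frac{\tau(I)}{\tau(I)+\tau(I')}.$$
A walk thus costs $4\ell^2$ queries and ends at $j$ with probability $p_j\ge\tau_j/(2ek)$.

Run $J_0$ independent walks and query their endpoints. The matrices $\Sigma^{-1/2}a_ja_j^\top\Sigma^{-1/2}/p_j$ at the endpoints have mean $I$ and norm at most $4ek$. By the matrix Chernoff bound [14], their average is at least $I/2$ except with probability $ke^{-J_0/(32ek)}\le0.005$.

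The corresponding weights $q_j/(J_0p_j)$ have expected sum at most $1$. So their sum is at most $100$ with probability at least $0.99$. Normalizing them gives $q'$. The algorithm does not need to know the $p_j$, because only the existence of $q'$ is claimed. ∎

## B Analysis for the upper bounds

### B.1 Proof of Theorem 4.1

Suppose the first call to Sparsify succeeds. The selected atoms then support a design $\pi'$ with
$$BH_{\pi'}B^\top\succeq cBHB^\top\succeq(c/d)BH_qB^\top\quad\text{for every design }q\text{ on }\mathcal W. \tag{4}$$
Stopping here and optimizing over these atoms gives a selector with ratio $Cd$.

For the second bound, run all of Algorithm 1. The atoms of $\pi'$ lie in $K\cap F$, so (4) gives
$$p(u)^2\ge c\,b_u^\top Hb_u. \tag{5}$$
In particular, $p$ is a norm. Lemmas B.1 and B.2 below show that, except with a further probability $0.02$,
$$h(\tilde b_u-b_u)\le\alpha\quad\text{for all }u\in\mathcal N. \tag{6}$$
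Assume (6).

*The design $\mu$ is good.* Every $w\in K$ is a witness for $Bw$, so $B(K)\subset\hat L$. Map a near-optimal design on $\mathcal W$ to $\hat L$ by $B$, and apply Lemma 3.3 with the identity matrix in place of $B$. This shows that some design on $\hat L$ with at most $J_0$ atoms has value at most $CV^*(B,Z)$. Hence $V(\mu;I,Z)\le CV^*(B,Z)$.

*Its atoms can be realized.* Let $w$ be a witness for $z$. By (6), $|\langle u,z-Bw\rangle|\le2\alpha$ for all $u\in\mathcal N$. Since $\mathcal N$ is a $\frac12$-net, $\langle u,z-Bw\rangle\le4\alpha p(u)$ for all $u\in\mathbb R^k$. As $p$ is the support function of $B(K\cap F)$, this means that $z-Bw\in4\alpha B(K\cap F)$. So Step 6 is feasible. It uses only $Bw$ and $B|_F$, both of which are known.

By Jensen's inequality, $BH_{q_z}B^\top\succeq(1+4\alpha)^{-2}zz^\top$. The mixture in Step 7 therefore has value at most $C\alpha^2V^*$. So does the returned design, if the second call to Sparsify succeeds.

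The total failure probability is at most $0.06$, and the number of queries is $2s+O(k\log(2k)\log^2d)$. Taking $s=\lfloor T/10\rfloor$ and applying Lemma 3.1 proves the theorem. ∎

### B.2 Detailed proofs for Stages 1 and 2

Put $r_u=b_u-c_u$. The first lemma is a form of Milman's low-$M^*$ estimate.

**Lemma B.1.** Except with probability $0.01$, $|r_u|\le8\Lambda/\sqrt s$ for all $u\in\mathcal N$.

*Proof.* Let $\Pi$ be the projector onto the row space of $B$. Let $\mathcal S$ be the set of unit vectors $x=b'+y$, where $b'$ is in that row space and $h(y)\le\sqrt s/(8\Lambda)$. This set does not depend on $G$. For $x\in\mathcal S$,
$$\langle g,x\rangle=\langle\Pi g,x\rangle+\langle(I-\Pi)g,y\rangle\le|\Pi g|+\frac{\sqrt s}{8\Lambda}\|(I-\Pi)g\|_K .$$
By (2) and Jensen's inequality, $\mathbb E\sup_{\mathcal S}\langle g,x\rangle\le\sqrt k+\sqrt s/8\le\sqrt s/4$.

Gordon's theorem [11] states that
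$$\mathbb E\inf_{\mathcal S}|Gx|\ge\frac{s}{\sqrt{s+1}}-\mathbb E\sup_{\mathcal S}\langle g,x\rangle .$$
The right side is at least $\sqrt s/2$, and the infimum is $1$-Lipschitz in $G$. So $\mathcal S\cap\ker G=\emptyset$ except with probability $e^{-s/8}<0.01$.

Finally, $r_u\perp F$ gives $Gr_u=0$. If $|r_u|>8\Lambda/\sqrt s$, then $r_u/|r_u|$ would lie in $\mathcal S\cap\ker G$. ∎

**Lemma B.2.** Condition on an outcome of Stage 1 that satisfies (5) and the conclusion of Lemma B.1. Then (6) holds with probability at least $0.99$.

*Proof.* Fix $u\in\mathcal N$ with $r_u\neq0$, since otherwise $\tilde b_u=b_u$. By (3) and (5),
$$r_u^\top Hr_u\le2b_u^\top Hb_u+2h(c_u)^2\le C.$$
Hence $\Delta:=|S^{1/2}r_u|\le C(\Lambda/\sqrt s+\sqrt{kd})$. By (3) and $S\succeq kdH$, we also have
$$h(S^{-1/2}y)\le|y|/\sqrt k\quad\text{for all }y. \tag{7}$$

Let $x=S^{1/2}r_u/\Delta$. By rotation invariance, $G'^\top G'x$ has the law of $\chi^2x+\chi(I-xx^\top)g$, where $\chi^2\sim\chi^2_s$ is independent of $g$. Thus $\tilde b_u-b_u$ has the law of
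$$\Delta\Big[\Big(\frac{\chi^2}s-1\Big)S^{-1/2}x+\frac\chi sS^{-1/2}(I-xx^\top)g\Big].$$

The vector $S^{-1/2}(I-xx^\top)g$ has covariance at most $I$, so its $h$-norm has mean at most $\mathbb Eh(g)=1$. By (7), this norm is $k^{-1/2}$-Lipschitz in $g$. Except with probability $0.01\cdot5^{-k}$, it is therefore at most $C$, and also $|\chi^2/s-1|\le C\sqrt{k/s}$.

Applying (7) to the first term gives $h(\tilde b_u-b_u)\le C\Delta/\sqrt s\le\alpha$. A union bound over $\mathcal N$ finishes the proof. ∎

### B.3 The upper bounds in Theorem 4.3

**The ball.** Query the rows of a standard Gaussian $s\times d$ matrix $G$, where $s=\lfloor T/10\rfloor$. Let $F$ be their span and $P$ its projector. With probability at least $0.9$, $\|G\|_{\rm op}^2\le9d$ and $BG^\top GB^\top\succeq\frac s4BB^\top$.

Since $P\succeq G^\top G/\|G\|_{\rm op}^2$, we get $BPB^\top\succeq\frac s{36d}BB^\top$. Equivalently, $B(\mathcal W\cap F)\supset\sqrt{s/(36d)}\,B(\mathcal W)$. So a near-optimal design $q$ on $\mathcal W\cap F$ has value at most $C(d/s)V^*$, and it can be found from $B|_F$.

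As $\operatorname{Tr}H_q\le1$, we may replace $q$, without increasing its value, by a design on at most $s$ unit eigenvectors of $H_q$. Query these and apply Lemma 3.1.

**The nuclear-norm ball.** Here $b$ is an $n\times n$ matrix, $n=\sqrt d$, and $h(b)=\|b\|_{\rm op}$. The design concentrated at $w$ has $V/V^*=h(b)^2/\langle b,w\rangle^2$.

Let $U,U'$ be independent uniformly random $n\times s$ matrices with orthonormal columns. A fixed unit vector $x$ has $|U^\top x|^2\ge cs/n$ with probability at least $0.99$. Apply this to a top singular vector on each side in turn. It shows that $A=U^\top bU'$ has $\|A\|_{\rm op}\ge c(s/n)h(b)$ with probability at least $0.98$.

A product with $A$ or $A^\top$ costs $s$ queries. Run $j$ power iterations on $A^\top A$ from a random start. With probability at least $0.99$, the squared mass on singular values below $\|A\|_{\rm op}/\sqrt2$ is at most $Cs4^{-j}$ times that on the top one. So $O(s\log(2s))$ queries give a unit vector $x$ with $|Ax|\ge\|A\|_{\rm op}/2$.

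The task $w=(UAx)(U'x)^\top/|Ax|$ lies in $\mathcal W$ and has $\langle b,w\rangle=|Ax|$. This gives a selector with ratio $Cd/s^2$. Take $s=\min\{n,\lfloor cT/\log T\rfloor\}$ and apply Lemma 3.1. ∎

## C Analysis for the lower bounds

We verify the hypothesis of Lemma 3.2 in each case.

First, the price is always at least $c$. Rescale so that a longest vector $v\in\mathcal W$ has $|v|=1$, and let $B$ have orthonormal rows, the first being $v$. Then (1) holds with $\lambda=\gamma=1$. We may therefore assume $T\le\kappa d$ for a small constant $\kappa$, which also makes $d$ large.

We may also assume that an algorithm asks exactly $T$ orthonormal queries $f_1,\dots,f_T$, whose span contains its original queries. Let $P_t$ be the projector onto the first $t$ of them, and let $P=P_T$. Every original query $w$ satisfies $\langle b,w\rangle=\langle Pb,w\rangle$.

Let $Q(a)$ be the matrix with rows $f_t$ when the answer sequence is $a$. By the chain rule, for Gaussian $B$ the density of the answers at $a$ equals the density at $a$ for the fixed queries $Q(a)$, wherever the latter is nondegenerate.

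### C.1 Proof of Theorem 4.2

We use a random polytope, in the spirit of Gluskin [16], and plant one of its vertices in $b$. A uniform form of Wyner's soft-covering argument [17] shows that the planted vertex is invisible to every adaptive algorithm.

**Construction.** Let $D=d-k+1\ge d/2$, let $n=\lceil C_1d^2e^{102T}\rceil$ for a large constant $C_1$, and let $L=\log n$.

**Lemma C.1.** There are $u_1,\dots,u_n$ spanning $\mathbb R^D$ such that:

(i) $D/2\le|u_j|^2\le2D$ for all $j$.

(ii) For every orthogonal projector $P$ of rank at most $T$, fewer than $D$ indices satisfy $|Pu_j|^2>16L$.

(iii) For every $a\in\mathbb R^T$ and every $T\times D$ matrix $Q$ with orthonormal rows,
$$\Big|\frac1n\sum_je^{-|a-Qu_j|^2/2}-2^{-T/2}e^{-|a|^2/4}\Big|\le0.01\,e^{-51T}.$$

*Proof.* Draw the $u_j$ independently from $N(0,I_D)$. They span almost surely. Property (i) fails with probability at most $2ne^{-cD}$, which is below $0.1$ for small $\kappa$.

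For (ii), let $U$ have a fixed set of $D$ of these vectors as its columns. The function $\sup_P\|PU\|_F$ is $1$-Lipschitz in $U$, with mean at most $\sqrt T\,\mathbb E\|U\|_{\rm op}\le2\sqrt{TD}$. Since $T\le L$, it exceeds $4\sqrt{LD}$ with probability at most $n^{-2D}$. There are at most $n^D$ choices of columns, so (ii) fails with probability at most $n^{-D}$.

For (iii), the function $u\mapsto e^{-|a-Qu|^2/2}$ takes values in $[0,1]$ and has mean $2^{-T/2}e^{-|a|^2/4}$. Its superlevel sets are positivity sets of quadratic polynomials, a class of VC dimension at most $\binom{D+2}2$.

For a class of VC dimension $v$, the expected largest deviation of empirical from true probabilities is at most $C\sqrt{v/n}$ [15, Theorem 8.3.23]. Integrating over levels, the expected supremum of the left side of (iii) is at most $Cd/\sqrt n$. For large $C_1$, Markov's inequality shows that (iii) fails with probability at most $0.1$. ∎

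Fix such vectors and set
$$\mathcal W=\operatorname{conv}\{\pm u_j\}\times[-1,1]^{k-1},\qquad B(w,w')=(\langle b,w\rangle,w'),\qquad b=u_J+g,$$
where $J$ is uniform on $\{1,\dots,n\}$. A query to $B$ amounts to one query to $b\in\mathbb R^D$.

By (i), $\langle b,u_J\rangle\ge D/4$ with probability at least $0.99$. The task $(u_J,0)$ then gives $V^*(B,e_1)\le\lambda^{-2}$ with $\lambda=D/4$.

Every queried point $(w,w')\in\mathcal W$ satisfies $|\langle b,w\rangle|\le\max_j|\langle Pb,u_j\rangle|$. It remains to bound this maximum, which is a function of the answers.

**Comparison with pure noise.** The answers have density
$$(2\pi)^{-T/2}\frac1n\sum_je^{-|a-Q(a)u_j|^2/2}.$$
Under the null model $b=\sqrt2g$, their density is $(2\pi)^{-T/2}2^{-T/2}e^{-|a|^2/4}$.

The event $|a|^2\le200T$ has null probability at least $0.99$. On it, $2^{-T/2}e^{-|a|^2/4}\ge e^{-51T}$, so by (iii) the first density is at least $0.99$ times the second. The two laws are thus within $0.02$ in total variation.

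**The maximum under pure noise.** Write $\langle Pb,u_j\rangle=\sum_ta_t\langle f_t,u_j\rangle$. Let $t_j$ be the first $t$ with $|P_tu_j|^2>16L$, or $\infty$ if there is none. By Cauchy–Schwarz, the terms with $t<t_j$ sum to at most $4|a|\sqrt L$ in absolute value.

By (ii), fewer than $D$ indices have $t_j\le T$. List them as $j(1),j(2),\dots$ in order of $t_j$, breaking ties by index. For $i<D$, define $\zeta_{i,t}=\langle f_t,u_{j(i)}\rangle$ if the $i$-th index has appeared by time $t$, and $\zeta_{i,t}=0$ otherwise.

The queries $f_1,\dots,f_t$ are functions of $a_1,\dots,a_{t-1}$, and hence so is $\zeta_{i,t}$. Moreover $\sum_t\zeta_{i,t}^2\le2D$, and the $a_t$ are independent $N(0,2)$. So the martingale $\sum_t\zeta_{i,t}a_t$ is sub-Gaussian with variance proxy $4D$. A union bound over $i<D$ bounds all these sums by $C\sqrt{d\log d}$ in absolute value, with probability at least $0.99$.

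Since $L\le C(T+\log d)$, with null probability at least $0.98$ we have
$$\max_j|\langle Pb,u_j\rangle|\le\gamma:=C\big(T+\sqrt{d\log d}\big).$$
Under the planted model, (1) therefore holds with probability at least $0.95$. Lemma 3.2 gives $\rho_k(\mathcal W,T)\ge cd^2/(T^2+d\log d)$. ∎

### C.2 The lower bounds in Theorem 4.3

**The ball.** Use $B(w,w')=(\langle b,w\rangle,w')$ with $b\sim N(0,I_D)$. With probability at least $0.9$, we have $|b|\ge\sqrt D/2$ and $|Pb|\le10\sqrt T$. So (1) holds with $\lambda=\sqrt D/2$ and $\gamma=10\sqrt T$.

**Every task space.** We may assume $T^2\le\kappa d$. Choose coordinates in which $H=I/d$, so that $|w|\le1$ on $\mathcal W$. Draw $v\sim\pi$. Since $\mathbb E|v|^2=1$, we have $|v|=1$ almost surely.

Let $\Gamma$ be a standard Gaussian $k\times d$ matrix, and set
$$\lambda^2=\kappa d/T,\qquad B=\Gamma(I-vv^\top)+\lambda e_1v^\top .$$
Then $B$ has rank $k$ almost surely. Also $Bv=\lambda e_1$, so $V^*(B,e_1)\le\lambda^{-2}$.

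Compare this with the null model, in which $B=\Gamma$ is independent of $v$. Put $t=|Pv|^2$ and $y=BPv$. Under the null model, given $v$ and the answers, $\Gamma v\sim N(y,(1-t)I_k)$. The planted model is the null model conditioned on $\Gamma v=\lambda e_1$. By Bayes' rule, on $\{t<1\}$ the likelihood ratio $R$ of the pair ($v$, answers) satisfies
$$\log R=-\frac k2\log(1-t)+\frac{\lambda^2}2-\frac{|\lambda e_1-y|^2}{2(1-t)}\ge-\frac{\lambda^2t+2\lambda|y_1|+|y|^2}{2(1-t)} .$$

Under the null model, $\mathbb Et=\mathbb Ey_1^2=T/d\le\kappa$ and $\mathbb E|y|^2=kT/d\le\kappa$. The last numerator therefore has mean at most $2\kappa+2\sqrt\kappa$. For small $\kappa$, Markov's inequality gives $t\le\frac12$ and $R\ge0.99$ with null probability at least $0.99$. So the two laws are within $0.02$ in total variation.

Under the null model, $|Pb|\le10\sqrt T$ with probability at least $0.99$. Under the planted model, (1) thus holds with probability at least $0.97$ for $\gamma=10\sqrt T$. Lemma 3.2 gives $\rho_k(\mathcal W,T)\ge cd/T^2$. ∎

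## D Limitations from the theoretical perspective

- **Dependence on the rank.** When $kT>d$, Theorems 4.1 and 4.2 differ by a factor of up to $kT/d$, besides logarithms. We do not know whether the term $kd/T$ is necessary.
- **Lower-order terms.** The price concerns the leading $\varepsilon^{-2}$ term. The sample size at which this term dominates depends on the instance, whereas the bounds of [1] are non-asymptotic.
- **Instance class.** Our upper and lower bounds range over all rank-$k$ instances, without the column-norm and singular-value assumptions of [1].
- **Computation.** Algorithm 1 uses a net of size $5^k$ and optimizes over $K$. We make no claim about its running time.
- **Task spaces with empty interior.** Some assumption that allows tasks to be combined is needed. If the tasks are $d$ one-hot vectors and only a random one is informative, a learner with $T\le d/2$ misses it with probability at least one half.
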